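\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Weight-Independent Extrapolation Bounds for Matrix Exponential Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We prove extrapolation guarantees for the M-layer, a model whose only
nonlinearity is the exponential of an $n\times n$ matrix depending affinely on
the input. If an M-layer is bounded by $1$ on a convex body, and by $\epsilon$
on a $\delta$-fraction of it, then it is bounded by $2\epsilon^\theta$ outside
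a $\delta$-fraction, where $\theta=c_n\delta^{O(n^2)}$. This holds for all
weights and in every input dimension, and the order $n^2$ is optimal. If
instead the eigenvalues of the matrix have bounded real parts on the body, the
bound is linear in $\epsilon$, with a factor that grows as $\delta^{-O(n^4)}$.
For targets that are themselves M-layers, such as polynomials and sums of
sinusoids, these results turn accuracy on a training domain into accuracy on
most of a larger domain. The constants that depend on $n$ are large.
\end{abstract}

\section{Introduction}

A deep neural network (DNN) can fit a function on one region and do something
unrelated on another. A single ReLU or tanh unit can be arbitrarily small on
the training domain and of order one next to it, while staying bounded
everywhere that matters. Any guarantee of extrapolation must therefore restrict
the weights or the way they are found.

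Polynomials and short sums of sinusoids are more rigid. If they are small on a
set of positive measure, they are small around it, by an amount that depends
only on the degree or the number of terms. One may ask whether this rigidity
survives in a general-purpose architecture.

The M-layer of Fischbacher et al.\ \cite{FCP20} is a natural candidate. It
replaces the hidden layers of a DNN by one matrix exponential, and it is a
universal approximator. Its authors observed that it continues spirals and
periodic signals beyond the training data, and they exhibited weights that
represent polynomials and sinusoids exactly. This leaves the main question
open: must an M-layer that fits such a target also extrapolate it? Training can
return non-commuting matrices of any size, with nearly colliding eigenvalues
and enormous cancellations.

We show that extrapolation is forced by the architecture, outside a small
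fraction of the test domain and for targets that are M-layers themselves. Our
first theorem assumes only that the error stays bounded on the test domain. It
gives a H\"older bound whose exponent depends on the matrix size and on the
fractions involved, but not on the weights. Our second theorem assumes instead
that the eigenvalues stay in a vertical strip. The test error is then linear in
the training error and polynomial in the extrapolation distance, with a degree
polynomial in the matrix size. Examples show that the first exponent has the
optimal order, and that the second is at least quadratic in the matrix size.

\section{Related Work}

The tendency of ReLU networks to become linear away from the data is analyzed
in \cite{XZL21}, and the failure of standard networks on periodic functions in
\cite{ZHU20}. For the M-layer, \cite{FCP20} proves universality and a local
robustness bound that is exponential in the norm of the matrix. Interpolation by
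networks with matrix exponential activations is studied in \cite{GZ24}. We are
not aware of an earlier extrapolation theorem for this architecture.

Two special cases are classical. Nilpotent matrices give polynomials, which obey
the Remez inequality \cite{Rem36} and its dimension-free forms
\cite{CW01,NSV02}. These were applied to distribution shift in \cite{KZZ24}.
Diagonal matrices give exponential sums, which obey the Tur\'an--Nazarov
inequality \cite{Naz93}; see \cite{Fri26} for a recent proof and \cite{Zha26}
for extrapolation bounds for sparse Fourier sums. In contrast, a general M-layer
is a sum of exponentials whose phases and amplitudes are multivalued algebraic
functions. Yarotsky \cite{Yar23} found algebraic constraints on formulas with
polynomial phases, and showed that such constraints can disappear for
non-polynomial phases.

Bounds that apply to all analytic functions \cite{DT19,ABW26} require control in
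a complex neighbourhood of the domain. For an M-layer, this control degrades
exponentially with the weights. Similarly, the inequality of \cite{Bru01} for
quasipolynomials depends on their exponential type. Our hypotheses involve real
inputs only.

Our proofs borrow three ideas. We remove one exponential at a time and divide by
the spread of the frequencies, as Nazarov does \cite{Naz93}. We do this with
Wronskians, following \cite{Pol22,VP75}. We reach high dimensions by
localization, as in \cite{CW01,NSV02}.

\section{Architecture}

We first recall the model. We then describe the spectral condition used in our
second theorem, and give an example that lies beyond the classical cases.

\subsection{M-Layer Definition}

An \emph{M-layer of size $n$} is a function on $\mathbb R^d$ of the form
\[
 f(x)=\tr\big(S\exp M(x)\big),\qquad M(x)=T_0+x_1T_1+\dots+x_dT_d,
\]
where the weights $S,T_0,\dots,T_d$ are $n\times n$ matrices. This describes one
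output of the model in \cite{FCP20}: the linear embedding is absorbed in the
$T_a$, and an output bias costs one extra row and column.

We allow complex weights. Replacing $X+iY$ by
$\left(\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right)$ shows that the real
and imaginary parts of $f$ are real M-layers of size $2n$. Block diagonal
matrices show that the difference of two M-layers is an M-layer whose size is
the sum of their sizes. The restriction of an M-layer to a line is an M-layer of
the same size.

\subsection{Spectral Width}

We say that an M-layer has \emph{spectral width at most $\rho$} on a set
$\Omega$ if $|\re\lambda|\le\rho$ for every eigenvalue $\lambda$ of $M(x)$ and
every $x\in\Omega$. This restricts neither the norms of the weights nor the
frequencies.

The width is $0$ when all $T_a$ are block upper triangular with skew-symmetric
diagonal blocks. This class includes the constructions of polynomials and of
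periodic functions in \cite{FCP20}. In particular, it is still a universal
approximator.

\subsection{Non-Commuting Generators}\label{sec:rot}

Let $M(t)$ generate the rotation of $\mathbb R^3$ with angular velocity
$a=(\pi,0,\omega(t-\frac12))$. Then
\[
 1-\exp(M(t))_{33}=\pi^2\,\frac{1-\cos|a|}{|a|^2},\qquad
 |a|=\sqrt{\pi^2+\omega^2(t-\tfrac12)^2}.
\]
This M-layer has width $0$ and is bounded by $2$. It equals $2$ at $t=\frac12$,
and tends to $0$ at every other point as $\omega\to\infty$. Thus a
weight-independent bound cannot hold at every test point, unlike the Remez and
Tur\'an--Nazarov inequalities. An exceptional set must be allowed.

\section{Results}

In this section we state the two inequalities and apply them to extrapolation.
The proofs of the theorems are in the Appendix. Throughout,
$\Omega\subset\mathbb R^d$ is a convex body, fractions refer to volume, and
$0<\delta\le\frac12$. For a sufficiently large absolute constant $C$, put
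\[
 \theta(n,\delta)=2^{-Cn^5}\delta^{Cn^2},\qquad
 \Gamma(n,\rho,\delta)=2^{Cn^{13}}e^{Cn^2\rho}\,\delta^{-Cn^4}.
\]

\subsection{Bounded Outputs}

\begin{theorem}[Arbitrary weights]\label{thm:A}
Let $f$ be an M-layer of size $n$ with $|f|\le1$ on $\Omega$. If
$|f|\le\epsilon$ on at least a $\delta$-fraction of $\Omega$, then
$|f|\le2\epsilon^{\theta(n,\delta)}$ on all but a $\delta$-fraction of $\Omega$.
\end{theorem}

Boundedness cannot be dropped, as $e^{\omega(t-1/2)}$ on $[0,1]$ shows. The unit
$\frac12(1+\tanh\omega(t-\frac12))$ shows that no such statement holds for tanh
networks of any fixed size.

The mechanism is a reflection principle. The value at a test point can be traced
to one eigenvalue, which can be continued to a training point through either the
upper or the lower half-plane. The mean of the real parts of the two
continuations is governed by an algebraic function that takes each value at most
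$n^2$ times. Bounded outputs force this function to be almost flat at the test
point. Hence it cannot fall far, and one of the two continuations remains
visible at the training point.

\subsection{Bounded Spectral Width}

\begin{theorem}[Linear error propagation]\label{thm:B}
Let $f$ be an M-layer of size $n$ and spectral width at most $\rho$ on $\Omega$.
If $|f|\le\epsilon$ on at least a $\delta$-fraction of $\Omega$, then
$|f|\le\Gamma(n,\rho,\delta)\,\epsilon$ on all but a $\delta$-fraction of
$\Omega$.
\end{theorem}

Both powers of $\delta$ must have exponents at least quadratic in $n$. For
comparison, the exponent in the two classical cases is $n-1$.

\begin{theorem}[Lower bounds]\label{thm:C}
The following hold already for real weights and $d=1$, as $\delta\to0$.
\begin{enumerate}
\item If $n=6m+2$ with $m\ge2$ even, any exponent $\theta$ for which
Theorem~\ref{thm:A} holds satisfies $\theta\le C_n\delta^{2m^2}$.
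\item If $n=2m$, any factor $\Gamma$ for which Theorem~\ref{thm:B} holds with
$\rho=0$ satisfies $\Gamma\ge c_n\delta^{1-m(m+1)/2}$.
\end{enumerate}
Here $C_n,c_n>0$ depend only on $n$.
\end{theorem}

\subsection{Extrapolating Beyond the Training Domain}

Let the training domain be a convex body $K\subset\mathbb R^d$ with the origin
in its interior, and let the test domain be $RK$ with $R\ge1$. The training
domain occupies only an $R^{-d}$-fraction of the test domain. Nevertheless, the
bounds lose only a polynomial in $d$ and $R$.

\begin{corollary}\label{cor:ext}
Let a model $f$ and a target $f_*$ be M-layers whose sizes sum to $n$. Suppose
that $|f-f_*|\le\epsilon$ on all but a $\delta/4$-fraction of $K$, and put
$\delta'=\delta/(2dR)$. Then, on all but a $\delta$-fraction of $RK$:
\begin{enumerate}
\item $|f-f_*|\le2\epsilon^{\theta(n,\delta')}$, if $|f-f_*|\le1$ on $RK$;
\item $|f-f_*|\le\Gamma(n,\rho,\delta')\,\epsilon$, if both have spectral width
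at most $\rho$ on $RK$.
\end{enumerate}
\end{corollary}
\begin{proof}
A uniform point of $K$ can be written as $sz$, where $z\in\partial K$ and
$s\in[0,1]$ are independent and $s$ has density $ds^{d-1}\le d$. Then $Rsz$ is
uniform in $RK$. For all $z$ outside a set of probability $\delta/2$, the set of
$s$ at which the error is at most $\epsilon$ has probability at least $1/2$. It
therefore has length at least $1/(2d)$, and gives at least a $\delta'$-fraction
of the segment $[0,Rz]$. Apply Theorem~\ref{thm:A} or~\ref{thm:B} on this
segment. The exceptional part has conditional probability at most
$d\delta'\le\delta/2$.
\end{proof}

The hypothesis on $K$ can be tested without reference to the weights. If it
fails, then $N$ fresh uniform samples all have error at most $\epsilon$ with
probability at most $e^{-N\delta/4}$.

\subsection{Limits at Fixed Size}

\begin{corollary}
Two uniform limits on $\Omega$ of M-layers of bounded size that agree on a set
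of positive measure agree on all of $\Omega$.
\end{corollary}
\begin{proof}
Rescale the differences of the approximating M-layers to be bounded by $1$, and
apply Theorem~\ref{thm:A} with arbitrarily small $\delta$. The difference of the
limits vanishes almost everywhere, and it is continuous.
\end{proof}

For example, no fixed matrix size approximates $\max(t,0)$ on $[-1,1]$ to
arbitrary accuracy, however large the weights become.

\section{Conclusion}

We have shown that an M-layer whose error against an M-layer target stays
bounded cannot be very accurate on one region and inaccurate on a substantial
part of another. This property does not depend on the weights or on the training
procedure. With eigenvalues in a fixed vertical strip, the error propagates
linearly.

The constants are too large for numerical certificates, and we do not address
whether training finds a good fit. It remains open where the optimal exponent in
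Theorem~\ref{thm:B} lies between $n^2$ and $n^4$.

\appendix
\section{Appendix}

The letter $C$ and the $O$-notation stand for absolute constants. A positive
quantity \emph{varies by} $\Lambda$ on a set if the ratio of any two of its
values is at most $\Lambda$. Two quantities \emph{agree within} $\Lambda$ if
their ratio lies in $[1/\Lambda,\Lambda]$.

\subsection{Reduction to One Variable}

We prove the following statement, with $\theta$ and $\Gamma$ of the same form as
above.

\begin{proposition}\label{prop}
Let $f(t)=\tr(Se^{T_0+tT_1})$ have size $n$, and let $A,B\subset[0,1]$ have
measure at least $\delta$.
\begin{enumerate}
\item[(a)] If $|f|\le1$ on $[0,1]$, then $\inf_B|f|\le2(\sup_A|f|)^{\theta}$.
\item[(b)] If $f$ has spectral width at most $\rho$ on $[0,1]$, then
$\inf_B|f|\le\Gamma\sup_A|f|$.
\end{enumerate}
\end{proposition}

\begin{proof}[Deduction of Theorems~\ref{thm:A} and~\ref{thm:B}]
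The localization lemma \cite{LS93} concerns two integrable lower semicontinuous
functions on $\mathbb R^d$ with positive integrals. It provides a segment and a
nonnegative affine function $\ell$ on it such that both functions have positive
integrals on the segment against $\ell^{d-1}$.

Let $b>\epsilon'>\epsilon$, and suppose that $A=\{|f|<\epsilon'\}$ and
$B=\{|f|>b\}$ each occupy more than a $\delta/2$-fraction of $\Omega$. Apply the
lemma to $1_{A\cap\operatorname{int}\Omega}-\frac\delta21_\Omega$ and to the
same function for $B$. We obtain a segment in $\Omega$ with a log-concave
probability density $q$ that gives both sets mass above $\delta/2$.

Remove mass $\delta/8$ from each end. On the remaining segment,
$q\ge\frac\delta8\max q$, because a log-concave density is a concave function of
its distribution function. This segment thus has length at most
$8/(\delta\max q)$, and meets each of $A,B$ in length at least
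$\delta/(4\max q)$. Proposition~\ref{prop} with $\delta^2/32$ now bounds $b$ in
terms of $\epsilon'$. Let $\epsilon'\downarrow\epsilon$ and enlarge $C$.
\end{proof}

Both parts of the proposition pass to limits of the weights, after rescaling $f$
in (a) and slightly increasing $\rho$ in (b). We may therefore assume that the
weights are generic complex matrices. Precisely, we assume that $T_1$ has
distinct eigenvalues $\tau_j$, that $\tau_i+\bar\tau_j\ne0$ for all $i,j$, and
that $\tr(S\Pi_j)\ne0$ for the spectral projectors $\Pi_j$ of $T_1$.

\subsection{Eigenvalues and Wronskians}

Let $P(t,z)=\det(z-T_0-tT_1)$ have roots $\lambda_1(t),\dots,\lambda_n(t)$. Put
$\Delta(t)=\prod_jP_z(t,\lambda_j)$, a polynomial of degree $n(n-1)$. Away from
its zeros,
\[
 f=\sum_ju_j,\qquad u_j=c_je^{\lambda_j},\qquad
 c_j=\frac{\tr(S\operatorname{adj}(\lambda_j-T_0-tT_1))}{P_z(t,\lambda_j)}.
\]
Along any path, all branches are obtained by analytic continuation. For
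$I\subset[n]=\{1,\dots,n\}$, let $W_I$ be the Wronskian of $(u_j)_{j\in I}$,
with $W_\emptyset=1$. Define
\[
 w_I=W_I\prod_{j\in I}e^{-\lambda_j},\qquad
 \varphi_{ij}(t)=\tfrac12\Big(\lambda_i(t)+\overline{\lambda_j(\bar t)}\Big).
\]

Since $\lambda_j'=-P_t/P_z$, induction shows that
$P_z(t,\lambda_j)^{2k+1}e^{-\lambda_j}u_j^{(k)}$ is a polynomial in $t$ and
$\lambda_j$. Hence $\Delta^{2n}w_I$ is a polynomial in
$t,\lambda_1,\dots,\lambda_n$. At infinity, $\lambda_j'$ and $c_j$ are
holomorphic, with values $\tau_j$ and $\tr(S\Pi_j)$. So $w_I$ tends to a nonzero
multiple of a Vandermonde determinant. The functions $\lambda_i'-\lambda_j'$ for
$i\neq j$, and $\varphi_{ij}'$, also have finite nonzero limits.

\begin{lemma}[Singular sets]\label{lem:Z}
There are sets $Z_0\subset Z\subset\mathbb C$, closed under conjugation and
containing the zeros of $\Delta$, with $|Z_0|=O(n^3)$ and
$|Z|\le p:=2^{Cn}$, such that the following hold for all branches.
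\begin{enumerate}
\item For $i\ne j$, the function $h=\lambda_i'-\lambda_j'$ has no zeros off
$Z_0$, and $|h'/h|\le p/\dist(t,Z_0)$.
\item The functions $h=w_I$ and $h=\varphi_{ij}'$ have no zeros off $Z$, and
$|h'/h|\le p/\dist(t,Z)$.
\item For $a\in\mathbb C$, the set $Z(a)$ of points at which some branch of some
$\varphi_{kl}$ equals $a$ has at most $n^2$ elements. The function
$h=\varphi_{ij}-a$ satisfies $|h'/h|\le Cn^2/\dist(t,Z_0\cup Z(a))$.
\end{enumerate}
\end{lemma}
\begin{proof}
A polynomial in $t$ and the $\lambda_j$ that is symmetric in the $\lambda_j$ is
a polynomial in $t$, and its degree is given by its growth at infinity. Thus
\[
 \prod_{|I|=k}\Delta^{4n}(w_I^2-a^2),\qquad
 \prod_{i\ne j}P_z(t,\lambda_i)P_z(t,\lambda_j)(\lambda_i'-\lambda_j'-a)
\]
are polynomials of degrees $2^{O(n)}$ and $O(n^3)$. They are nonzero for $a=0$
and for all but finitely many $a$. The same construction gives a polynomial of
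degree $O(n^3)$ for the $\varphi_{ij}'$, and $\prod_{i,j}(\varphi_{ij}-a)$ has
degree exactly $n^2$. Define $Z_0$ and $Z$ by collecting the relevant zeros and
their conjugates.

It remains to apply a standard fact. Let $h$ be holomorphic and zero-free on a
disc of radius $R$ about $t$, taking all but finitely many values at most
$q\ge1$ times. By Bloch's theorem \cite[Ch.~XII]{Con78}, the image of $\log h$
contains a disc of radius $cR|h'(t)/h(t)|$, with $c>0$ absolute. If this radius
exceeded $2\pi(q+1)$, an open set of values would be taken $q+1$ times. Hence
$|h'(t)/h(t)|\le Cq/R$.
\end{proof}

We enlarge the constant in $p$ so that $p\ge100n^2$.

\subsection{The Envelope}

Cancellations can make $f$ much smaller than every $u_j$. We therefore construct
a norm that measures the local size of $f$.

For $\gamma\in\mathbb C^n$ and $I\subset[n]$, let $f_I$ be the Wronskian of
$(u_i)_{i\in I}$ and $\sum_j\gamma_ju_j$, divided by $W_I$. We write $Ij$ for
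$I\cup\{j\}$. Then $f_\emptyset=\sum_j\gamma_ju_j$, $f_{[n]}=0$, and
\[
 f_I=\sum_{j\notin I}\gamma_jv_{I,j},\qquad
 v_{I,j}=\pm e^{\lambda_j}w_{Ij}/w_I .
\]
Put $b_{I,j}=v_{I,j}'/v_{I,j}$, and $\kappa_{Ijk}=b_{I,k}-b_{I,j}$ for distinct
$j,k\notin I$. We have
\begin{equation}\label{eq:id}
 f_{Ij}=f_I'-b_{I,j}f_I,\qquad f_{Ij}-f_{Ik}=\kappa_{Ijk}f_I,\qquad
 \kappa_{Ijk}=\pm\frac{w_Iw_{Ijk}}{w_{Ij}w_{Ik}} .
\end{equation}
The two sides of the first identity are monic differential operators of the same
order with the same kernel. The second follows by subtraction, and the third by
applying the first to $u_k$. If all logarithmic derivatives $w_J'/w_J$ are
bounded by $X$ at a point, then at that point
\begin{equation}\label{eq:near}
 |b_{I,j}-\lambda_j'|\le2X,\qquad |\kappa_{Ijk}-(\lambda_k'-\lambda_j')|\le4X .
\end{equation}

Let $D_I$ be the maximum of $1$ and all $|\kappa_{Ijk}|$. Define weights and the
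\emph{envelope} by
\[
 \alpha_\emptyset=1,\qquad
 \alpha_I=\max_{j\in I}\frac{\alpha_{I\setminus j}}{D_{I\setminus j}},\qquad
 E_t(\gamma)=\max_{I\ne[n]}\alpha_I(t)|f_I(t)| .
\]
This is a norm in $\gamma$, since the $f_I$ along a maximal chain of subsets
form a triangular system. For $\gamma=(1,\dots,1)$ we write $E(t)$. This number
does not depend on the labelling of the branches, and $|f(t)|\le E(t)$.

\begin{lemma}[Transport]\label{lem:T}
Let $\mathcal T$ be a tree of paths in $\mathbb C\setminus Z$, of total length
at most $10$, on which every $|w_I|$ varies by $\Lambda\ge2$. For every
$y\in\mathcal T$ and $\gamma\ne0$ there is an index $j$ with $\gamma_j\ne0$ such
that
\[
 E_y(\gamma)\le\Lambda^{Cn}e^{\re(\lambda_j(y)-\lambda_j(t))}E_t(\gamma)
 \qquad\text{for all }t\in\mathcal T .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:id}, each $|\kappa_{Ijk}|$ varies by $\Lambda^4$, and so each
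$\alpha_I$ varies by $\Lambda^{4n}$. Call $I$ \emph{split} if some
$|\kappa_{Ijk}|$ reaches $1$ on $\mathcal T$, and \emph{tight} otherwise.

If $I$ is split, choose $j,k$ to maximize $\sup_{\mathcal T}|\kappa_{Ijk}|$.
Then $D_I(t)\le\Lambda^4|\kappa_{Ijk}(s)|$ for all $s,t$. By \eqref{eq:id},
\begin{equation}\label{eq:split}
 \alpha_I(t)|f_I(s)|\le\Lambda^4\big(\alpha_{Ij}(t)|f_{Ij}(s)|
 +\alpha_{Ik}(t)|f_{Ik}(s)|\big).
\end{equation}
If $I$ is tight, then $D_I=1$, and $|v_{I,k}/v_{I,j}|$ varies by $e^{10}$. Hence
\begin{equation}\label{eq:tight}
 e^{\re(\lambda_k-\lambda_j)}\text{ varies by }e^{10}\Lambda^2
 \qquad(j,k\notin I).
\end{equation}

Fix $t$. We show by downward induction on $I$ that, for all $s\in\mathcal T$,
\begin{equation}\label{eq:ind}
 \alpha_I(t)|f_I(s)|\le\Lambda^{C(n-|I|)}E_t(\gamma)
 \max_{k\notin I,\ \gamma_k\ne0}e^{\re(\lambda_k(s)-\lambda_k(t))}.
\end{equation}
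If there is no such $k$, then $f_I=0$. If $I$ is split, use \eqref{eq:split}. If
$I$ is tight, choose $j\notin I$ with $\gamma_j\ne0$ and put $v=v_{I,j}$. The
first identity in \eqref{eq:id} gives
\[
 f_I(s)=\frac{v(s)}{v(t)}f_I(t)+\int_t^s\frac{v(s)}{v(\sigma)}f_{Ij}(\sigma)\,d\sigma .
\]
Here $|v(s)/v(\sigma)|\le\Lambda^2e^{\re(\lambda_j(s)-\lambda_j(\sigma))}$ and
$\alpha_I\le\alpha_{Ij}$. Insert the bound for $f_{Ij}$, and use
\eqref{eq:tight} to replace each $\lambda_k$ in it by $\lambda_j$. The
exponentials at $\sigma$ cancel, which proves \eqref{eq:ind}.

Finally, start from a set that attains $E_y(\gamma)$, and apply \eqref{eq:split}
with $s=t=y$ until a tight set $I$ is reached. Then
$E_y(\gamma)\le(2\Lambda^4)^n\alpha_I(y)|f_I(y)|$, so some $j\notin I$ has
$\gamma_j\ne0$. This choice does not involve $t$. Conclude by \eqref{eq:ind} and
\eqref{eq:tight}.
\end{proof}

\begin{lemma}[The envelope is usually attained]\label{lem:E}
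For $0<\xi\le\frac12$, we have $E(t)\le(p/\xi)^{Cn}|f(t)|$ for all $t\in[0,1]$
outside a set of measure $\xi$.
\end{lemma}
\begin{proof}
Take $\gamma=(1,\dots,1)$. By the recursion for $\alpha_I$, it suffices to prove
$|f_{Ij}|\le(p/\xi)^CD_I|f_I|$ for all $I$ and $j\notin I$, outside such a set.

Discard the points within $\eta=\xi/(8p)$ of $Z$, and put $X=2p/\eta$. Let $t_0$
be a remaining point. On the disc of radius $1/X$ about $t_0$, the bounds
\eqref{eq:near} hold and $D_I$ varies by a constant. Put $\nu=X+D_I(t_0)$ and
$s=\nu(t-t_0)$.

Choose a maximal chain $I=I_0\subset I_1=Ij\subset\dots\subset[n]$, and let
$g_l=\nu^{-l}f_{I_l}/v_{I,j}$. By \eqref{eq:id} and \eqref{eq:near}, on
$|s|\le1$ we have
\[
 dg_l/ds=\beta_lg_l+g_{l+1},\qquad\beta_0=0,\qquad|\beta_l|\le C,
\]
with holomorphic $\beta_l$, and the last $g_l$ is zero. Gr\"onwall's inequality,
followed by Cauchy's estimate on $n$ shrinking discs, gives
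\[
 \max_{|s|\le1}|g_0|\le C\max_l|g_l(0)|\le(Cn)^n\max_{|s|\le1/100}|g_0| .
\]

We use Landau's lemma \cite[\S3.9, Lemma $\alpha$]{Tit86}. If $g$ is holomorphic
and $|g|<e^m|g(s_0)|$ on $|s-s_0|\le R$, with $m>1$, then
$|g'/g-\sum(s-z)^{-1}|\le Cm/R$ on $|s-s_0|\le R/4$. The sum runs over the zeros
$z$ within $R/2$ of $s_0$, and there are $O(m)$ of them by Jensen's formula.
Apply this to $g_0$, with $s_0$ attaining the last maximum above, $R=0.99$ and
$m=O(n^2)$. For $0<\zeta<1$ it yields
\[
 |f_{Ij}/f_I|=\nu\,|g_1/g_0|\le Cn^4\nu/\zeta
\]
outside a $C\zeta$-fraction of the real interval $|s|\le1/5$. On this interval,
$\nu\le CXD_I$. Cover the remaining points by such intervals with overlap at
most two, and take $\zeta=\xi/(Cn2^n)$.
\end{proof}

\subsection{Arbitrary Weights}

For distinct $x,y\in[0,1]$ and $s\in[1,2]$, let $\mathcal P_s$ consist of the
two segments joining $y$ and $x$ to $\frac{x+y}2+is|x-y|$. Put
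$m(t)=\min(|t-x|,|t-y|)$.

\begin{lemma}[Choice of a path]\label{lem:P}
For finite $Y\subset\mathbb C$ and $0<r\le\frac12$,
\[
 \int_1^2\int_{\mathcal P_s\cap\{m\ge r\}}\frac{|dt|}{\dist(t,Y)}\,ds
 \le C\big(\log(1/r)+|Y|\big).
\]
\end{lemma}
\begin{proof}
The integrand is at most $2/m(t)$ plus the sum of $1/|t-z|$ over those $z\in Y$
with $|t-z|\le m(t)/2$. The first term contributes $O(\log(1/r))$. In polar
coordinates about $x$ and $y$, the measure $|dt|\,ds$ is at most $C/m(t)$ times
area. Where the term for $z$ is present, $|t-z|\le m(z)\le\frac32m(t)$. This
term therefore contributes at most $C/m(z)$ times the area integral of $1/|t-z|$
over a disc of radius $m(z)$, which is $O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}(a)]
Let $\epsilon=\sup_A|f|$, $\eta=\delta/(10p)$ and $r=\eta/(100p)$. Let
$\mathcal E$ be the exceptional set of Lemma~\ref{lem:E} for $\xi=r/4$. Choose
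$y\in B$ at distance at least $\eta$ from $Z\cup\{0,1\}$. Then choose
$x\in A\setminus\mathcal E$ at distance at least $\eta$ from $Z\cup\{y\}$. Put
$h=|f(y)|$, which we may assume positive. On the discs of radius $2r$ about $x$
and $y$, each $w_I$ and $\varphi_{ij}'$ differs from its central value by a
relative error below $5\%$.

\emph{Tracing the value to one eigenvalue.}
Let $Y=Z_0\cup\bigcup_iZ(\re\lambda_i(y))$, so that $|Y|=O(n^3)$. By Markov's
inequality, some path $\mathcal P=\mathcal P_s$ satisfies the bound of
Lemma~\ref{lem:P}, with a larger constant, for both $Y$ and $Z$. Let
$\mathcal T$ be the tree rooted at $y$ that consists of $\mathcal P$, its mirror
image $\overline{\mathcal P}$, and $J=[y-r,y+r]$. The two ends at $x$ are
regarded as different points of $\mathcal T$. By Lemma~\ref{lem:Z}, every
$|w_I|$ varies on $\mathcal T$ by a factor $\Lambda$ with
$\log\Lambda\le Cp(p+\log(1/r))$.

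Lemmas~\ref{lem:T} and~\ref{lem:E} now give a single branch $\lambda$ on
$\mathcal T$ such that
\begin{equation}\label{eq:key}
 h\le L\,e^{\re(\lambda(y)-\lambda(t))}|f(t)|
\end{equation}
at both ends $t=x$ and at all $t\in J\setminus\mathcal E$. Here $L\ge2$ and
$\log L\le2^{Cn}\log(1/\delta)$. Define
$\varphi(t)=\frac12(\lambda(t)+\overline{\lambda(\bar t)})$ on
$J\cup\mathcal P$. It is a branch of some $\varphi_{ij}$, and it equals
$\re\lambda$ on $J$. Put $a=\varphi(y)$.

\emph{Flatness at the test point.}
On the side of $y$ towards which $\varphi$ increases, choose
$t\in J\setminus\mathcal E$ with $|t-y|\ge r/2$. Then
$\varphi(t)-a\ge r|\varphi'(y)|/3$. Since $|f(t)|\le1$, inequality
\eqref{eq:key} gives
\[
 r|\varphi'(y)|\le3\log(L/h).
\]

\emph{Propagation.}
At the point of $\mathcal P$ at distance $r$ from $y$, we have
$|\varphi-a|\le2r|\varphi'(y)|$. Integrating Lemma~\ref{lem:Z}(3), we obtain on
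all of $\mathcal P\cap\{m\ge r\}$
\[
 |\varphi-a|\le2Nr|\varphi'(y)|,\qquad
 N=\exp\big(Cn^2(\log(1/r)+n^3)\big)\le2^{Cn^5}\delta^{-Cn^2}.
\]
Let $t_1,t_2\in\mathcal P$ be at distances $r,2r$ from $x$. Since $\varphi'$ is
nearly constant there,
$|\varphi(x)-\varphi(t_1)|\le2|\varphi(t_1)-\varphi(t_2)|$. Consequently,
\[
 |\varphi(x)-a|\le10Nr|\varphi'(y)|\le30N\log(L/h).
\]

\emph{Reflection.}
The number $\re\varphi(x)$ is the mean of the values of $\re\lambda(x)$ reached
along $\mathcal P$ and along $\overline{\mathcal P}$. For one of these two ends,
therefore, $\re(\lambda(y)-\lambda(x))\le30N\log(L/h)$. At this end,
\eqref{eq:key} gives $h\le L(L/h)^{30N}\epsilon$, that is,
$h\le L\epsilon^{1/(1+30N)}$. Since $h\le1$,
\[
 h\le h^{1/\log_2L}\le2\epsilon^{1/((1+30N)\log_2L)} .
\]
The last exponent is at least $2^{-Cn^5}\delta^{Cn^2}$.
\end{proof}

\subsection{Bounded Spectral Width}

Lemma~\ref{lem:T} alone would give an exponent exponential in $n$, because $w_I$
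can have exponentially many branches. To avoid this, we compare the norms $E_t$
through their singular values, which are symmetric in the branches.

Let $G_t$ be the matrix of the map
$\gamma\mapsto(\alpha_I(t)f_I(t))_{I\ne[n]}$. Then $\|G_t\gamma\|_2$ and
$E_t(\gamma)$ agree within $2^n$. Let $\vol_t(J)$ be the volume spanned by the
columns of $G_t$ indexed by $J$. Write $\langle a\rangle=\max(1,|a|)$, and put
\[
 \hat w_J=|w_J|\Big/\prod_{i<j,\ i,j\in J}\langle\lambda_i'-\lambda_j'\rangle,
 \qquad\Psi_k=\max_{|J|=k}\hat w_J .
\]

If $D_I>1$, then \eqref{eq:id} gives
$\alpha_I|f_I|\le\alpha_{Ij}|f_{Ij}|+\alpha_{Ik}|f_{Ik}|$ for a pair attaining
$D_I$. Repeating this step shows that
\begin{equation}\label{eq:desc}
 E_t(\gamma)\le2^n\max\{\alpha_I|f_I|:D_I=1\}.
\end{equation}

In the next two lemmas, $X\ge p$, and the points considered are at distance at
least $2p/X$ from $Z$. On the disc of radius $1/X$ about such a point, the
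logarithmic derivatives of $w_I$, $\lambda_i'-\lambda_j'$ and $\Delta$ are
bounded by $X$.

\begin{lemma}[Volumes]\label{lem:V}
The numbers $\vol_t(J)$ and $\hat w_J(t)\prod_{j\in J}e^{\re\lambda_j(t)}$ agree
within $X^{O(n^2)}$.
\end{lemma}
\begin{proof}
Join $i$ and $j$ if $|\lambda_i'(t)-\lambda_j'(t)|\le10X$, and call the
connected components \emph{classes}. By \eqref{eq:near} and \eqref{eq:desc}, we
lose a factor of at most $2^n$ by keeping in $E_t$ only those $I$ whose
complement lies in a single class.

Fix a class $\mathcal C$, its complement $U$, and an index $c\in\mathcal C$. Put
$d_i=|\lambda_i'(t)-\lambda_c'(t)|$, and let $U\subset I\ne[n]$. For
$I'\subset I$, the numbers $D_{I'}$ and $\langle\max_{i\notin I'}d_i\rangle$
agree within $X^{O(1)}$. The weight $\alpha_I$ is the largest product of factors
$1/D_{I'}$ over all orders of adding the elements of $I$. The step that adds $i$
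contributes at most $X^{O(1)}/\langle d_i\rangle$. In the order of decreasing
$d_i$, it also contributes at least $X^{-O(1)}/\langle d_i\rangle$. Hence
$\alpha_I$ agrees within $X^{O(n)}$ with
$\mu_{\mathcal C}=\prod_{i\in U}d_i^{-1}$.

Each such $f_I$ arises from $f_U$ by applying operators $\mathcal D-\beta$,
where $\mathcal D=d/dt-\lambda_c'$ and $\beta$ is holomorphic and $O(nX)$ on the
disc of radius $1/X$. By Cauchy's estimate, $f_I(t)$ is a combination of the
$\mathcal D^lf_U(t)$, $l<|\mathcal C|$, with coefficients of size at most
$X^{O(n)}$. Conversely, these derivatives are combinations, with coefficients of
the same size, of the $f_I(t)$ along any one maximal chain starting at $U$.

Thus $E_t$ agrees within $X^{O(n)}$ with a block diagonal Euclidean norm. The
block for $\mathcal C$ has the rows $\mu_{\mathcal C}f_I(t)$ along a chain of
our choice. Choose the chain that first adds the elements of
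$J_{\mathcal C}=J\cap\mathcal C$. On the columns $J_{\mathcal C}$, the first
$|J_{\mathcal C}|$ rows are triangular and the others vanish. These columns
therefore span the volume
\begin{equation}\label{eq:block}
 \mu_{\mathcal C}^{|J_{\mathcal C}|}\,|W_{U\cup J_{\mathcal C}}/W_U| .
\end{equation}

For disjoint $V,V'$, telescoping the third identity in \eqref{eq:id} writes
$|W_{V\cup V'}/(W_VW_{V'})|$ as a product of one factor $|\kappa_{Iij}|$ for
each $(i,j)\in V\times V'$. When $i,j$ are in different classes, this factor
agrees within $2$ with $|\lambda_i'-\lambda_j'|$. It follows that
\eqref{eq:block} agrees within $X^{O(n|J_{\mathcal C}|)}$ with
$|W_{J_{\mathcal C}}|$. It also follows that
$\prod_{\mathcal C}|W_{J_{\mathcal C}}|$ agrees within $X^{O(n^2)}$ with
$|W_J|/\prod_{i<j,\ i,j\in J}\langle\lambda_i'-\lambda_j'\rangle$.
\end{proof}

\begin{lemma}[Symmetric volumes vary slowly]\label{lem:S}
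On the points considered with $|t|\le10$, each $\Psi_k$ varies by $X^{O(n^3)}$.
\end{lemma}
\begin{proof}
Put $\Phi_k=|\Delta|^{3n}\Psi_k\prod_{i<j}\langle\lambda_i'-\lambda_j'\rangle$,
where the product runs over all pairs. This is the maximum modulus of a family
of polynomials in $t,\lambda_1,\dots,\lambda_n$ that is invariant, up to signs,
under permutations of the roots. Hence $\log\Phi_k$ is single-valued and
subharmonic on $\mathbb C$. Also, $\Phi_k=O(|t|^{3n^3})$ at infinity.

Apply the maximum principle to $\log\Phi_k(s)-3n^3\log|s-t|$ outside the disc of
radius $1/X$ about $t$. On this disc, $\Phi_k$ varies by $e^{O(n^2)}$. We obtain
$\Phi_k(t')\le X^{O(n^3)}\Phi_k(t)$ for $|t'|\le10$. Finally,
$\Psi_k=\Phi_k/\Phi_0$.
\end{proof}

The next lemma is the source of the polynomial exponent. Without its hypothesis
on singular values, the loss would be exponential in $L$.

\begin{lemma}[Chains of norms]\label{lem:U}
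Let $H_0,\dots,H_L$ be injective linear maps from $\mathbb C^n$ to Euclidean
spaces, and let $Q\ge2$. Suppose that $\|H_l\gamma\|$ and $\|H_{l-1}\gamma\|$
agree within $Q$ for all $l$ and $\gamma\neq0$, and that each singular value
varies by $Q$ along the sequence. Then $\|H_L\gamma\|$ and $\|H_0\gamma\|$ agree
within $(nLQ)^{Cn}$.
\end{lemma}
\begin{proof}
Let $\Sigma=\diag(\sigma_1\ge\dots\ge\sigma_n)$ contain the singular values of
$H_0$. There are unitary $U_l$ such that $\|H_l\gamma\|$ and
$\|\Sigma U_l\gamma\|$ agree within $Q$. For $V=U_lU_{l-1}^*$, we have
$\|\Sigma V^{\pm1}\Sigma^{-1}\|\le Q^3$. Since $V^{-1}=V^*$,
\[
 |V_{ij}|\le Q^3\min(\sigma_i/\sigma_j,\ \sigma_j/\sigma_i).
\]
Put $g=nLQ^3$, and define a positive diagonal matrix $\tilde\Sigma$ by
$\tilde\sigma_i/\tilde\sigma_{i+1}=\max(1,\sigma_i/(g\sigma_{i+1}))$. Group
equal $\tilde\sigma_i$ into blocks. The block diagonal part of
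$\tilde\Sigma V\tilde\Sigma^{-1}$ is that of $V$, and has norm at most $1$.
Every other entry has modulus at most $Q^3/g$. Hence
$\|\tilde\Sigma V\tilde\Sigma^{-1}\|\le1+1/L$, and the product of all $L$ steps
has norm at most $e$.

The condition number of $\Sigma\tilde\Sigma^{-1}$ is at most $g^{n-1}$. This
gives one inequality, and reversing the sequence gives the other.
\end{proof}

We now need a path that avoids $Z$ but does not mix exponentials with very
different growth. A \emph{bridge at scale $r$} rises vertically from a point of
$[0,1]$ to a height in $[r,2r]$, runs horizontally, and descends to $[0,1]$. We
call it \emph{good} if it stays at distance at least $r/p^3$ from $Z$, and each
pair $i\ne j$ is of one of two kinds on the whole bridge:
\begin{itemize}
\item \emph{fast}: $|\lambda_i'-\lambda_j'|\ge10p^4/r$;
\item \emph{slow}: $|\lambda_i'-\lambda_j'|\le1/r$ and
$|\re(\lambda_i-\lambda_j)|\le2\rho+8$.
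\end{itemize}

\begin{lemma}[Bridges]\label{lem:Br}
Assume spectral width at most $\rho$ on $[0,1]$. Let $x<y$ in $[0,1]$ be at
distance at least $\eta$ from each other and from $\re Z$. Then $x$ is joined to
$y$ by a sequence of good bridges of total length $O(1)$, whose scales lie in
$[2^{-Cn^9}\eta,\eta]$.
\end{lemma}
\begin{proof}
\emph{Crossing $\re Z_0$.}
For $a\in\re Z_0$, let $Y_a$ consist of $Z_0$, of $\re Z_0$, and of all
solutions of $(t-a)(\lambda_i'-\lambda_j')=30p^4$ on any branch. As in
Lemma~\ref{lem:Z}, $|Y_a|=O(n^3)$. Put $\ell=Cn^3$. There are $O(n^6)$ distances
from a point $a$ to a point of $Y_a$. By the pigeonhole principle, there is
$r_0\in[2^{-Cn^9}\eta,e^{-\ell}\eta]$ such that none of them lies in
$[r_0e^{-\ell},r_0e^\ell]$. Thus $\re Z_0$ splits into clusters of diameter
below $r_0e^{-\ell}$, at mutual distances above $r_0e^\ell$.

Choose one point $a$ from each cluster in $(x,y)$. Build a bridge at scale $r_0$
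from a point of $[a-2r_0,a-r_0]$ to a point of $[a+r_0,a+2r_0]$. Choose its ends
and its height at distance at least $r_0/p^3$ from $\re Z$ and $\im Z$,
respectively. On this bridge, $r_0\le|t-a|\le3r_0$.

Regard $h=(t-a)(\lambda_i'-\lambda_j')$ as a function of
$\zeta=\log((t-a)/r_0)$ on the strip $|\re\zeta|<\ell$. It omits the values $0$
and $30p^4$. It is the derivative of $\lambda_i-\lambda_j$, which has period
$2\pi iq$ for some integer $1\le q\le n^2$. If $|h|\ge30p^4$ on the whole
bridge, the pair is fast.

Otherwise we use Schottky's theorem \cite[Ch.~XII]{Con78}: a holomorphic
function on a disc that omits $0$ and $1$, and has modulus at most $1$ at the
centre, is $O(1)$ on the concentric disc of half the radius. Centre a disc of
radius $\ell-2$ at a point of the bridge where $|h|<30p^4$. Together with
periodicity, this gives $|h|\le Cp^4$ for $|\re\zeta|\le\ell/4$. The Laurent
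series of $h$ in $e^{\zeta/q}$ has no constant term, so on $|\re\zeta|\le2$ we
have $|h|\le Cp^4e^{-\ell/(8n^2)}\le1$. The bridge has length at most $8r_0$,
and so the pair is slow.

\emph{The remaining intervals.}
These have length at least $r_0$, and lie at distance at least $r_0/2$ from
$\re Z_0$. Cut them into pieces with lengths in $[r_0/(4p),r_0/p]$, at points at
distance at least $r_0/p^3$ from $\re Z$. On the disc of radius $2r_0/p$ about
the midpoint of a piece, every $|\lambda_i'-\lambda_j'|$ varies by $e^{16}$, by
Lemma~\ref{lem:Z}(1).

Consider the scales $r=r_0p^{-2}(10e^{16}p^4)^{-k}$ for $0\le k\le n^2$. For a
given pair and all but at most one $k$, the quantity
$r|\lambda_i'-\lambda_j'|$ is either at least $10p^4$ or at most $1$ throughout
the disc. Choose a $k$ that works for all pairs. Bridge the piece at a height in
$[r,2r]$ that is at distance at least $r/p^3$ from $\im Z$. For a pair of the
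second kind, $\re(\lambda_i-\lambda_j)$ differs by at most $2$ from its value at
the real point below. So this bridge is good.

Every bridge has length at most a constant times its width, which gives the
bound on the total length.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}(b)]
Let $\eta=\delta/(10p)$. Choose $y\in B$ and $x\in A$ at distance at least
$\eta$ from each other and from $\re Z$, with $x$ outside the exceptional set of
Lemma~\ref{lem:E} for $\xi=\delta/4$. Join them by Lemma~\ref{lem:Br}.
Lemmas~\ref{lem:V} and~\ref{lem:S} apply on the whole path with
$X=2^{Cn^9}/\delta$.

On each bridge, slow pairs define an equivalence relation. Call its classes
\emph{groups}, and write $\gamma_{\mathcal G}$ for $\gamma$ with the entries
outside a group $\mathcal G$ set to zero. On a bridge at scale $r$,
\eqref{eq:near} holds with $p^4/r$ in place of $X$. So $D_I=1$ forces the
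complement of $I$ into one group. Applying \eqref{eq:desc} to $\gamma$ and to
each $\gamma_{\mathcal G}$, we find that
\begin{equation}\label{eq:orth}
 E_t(\gamma)\quad\text{and}\quad\max_{\mathcal G}E_t(\gamma_{\mathcal G})
 \quad\text{agree within }2^n .
\end{equation}

Fix a representative of each group, and let $c(j)$ represent the group of $j$.
On the bridge, define
\[
 H_t=G_t\diag\big(e^{-\re\lambda_{c(j)}(t)}\big)_{j\in[n]} .
\]
Sample the path at $O(X)$ points, in steps of length at most $1/X$. List each
junction twice, once for each of its bridges. We check the hypotheses of
Lemma~\ref{lem:U}.

For consecutive points of one bridge, apply Lemma~\ref{lem:T} with $\Lambda=e$
to each $\gamma_{\mathcal G}$. Since
$|\re(\lambda_j-\lambda_{c(j)})|\le2\rho+8$, \eqref{eq:orth} shows that the two
norms $\|H_t\gamma\|$ agree within $C^ne^{4\rho}$. At an end of a bridge,
$|\re\lambda_j|\le\rho$ for all $j$. There, \eqref{eq:orth} shows that
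$\|H_t\gamma\|$ agrees with $E_t(\gamma)$ within $C^ne^\rho$. This handles the
junctions.

By the Cauchy--Binet formula, the product of the $k$ largest singular values of
$H_t$ agrees within $2^n$ with the largest volume spanned by $k$ of its columns.
By Lemma~\ref{lem:V}, it agrees within $X^{O(n^2)}e^{2n\rho}$ with $\Psi_k(t)$.
By Lemma~\ref{lem:S}, each singular value therefore varies by
$Q=X^{O(n^3)}e^{O(n\rho)}$ along the path.

Lemma~\ref{lem:U}, applied to $\gamma=(1,\dots,1)$, now gives
\[
 |f(y)|\le E(y)\le X^{O(n^4)}e^{O(n^2\rho)}E(x).
\]
Finally, $E(x)\le(4p/\delta)^{Cn}|f(x)|$ by the choice of $x$.
\end{proof}

\subsection{Optimality of the Exponents}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
(1) Let $b(z)$ be the Taylor polynomial of $(1+z)^{3m}$ of degree $2m-2$, and
put
\[
 P(t,z)=z(1+z)^{3m}-i\,t^mb(z).
\]
We first realize $P$ as a characteristic polynomial of size $3m+1$. Take $m$
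states with diagonal entries $-1$, each feeding the next with weight $t$. Let
the last one feed a companion block of size $2m+1$ with transfer function
$ib(z)/(z(1+z)^{2m})$. Feed the output of that block into the first state with
weight $t$. The resulting matrix $M(t)$ is affine in $t$, and the matrix
determinant lemma gives $\det(z-M(t))=P(t,z)$.

Near $z=0$, we have $z(1+z)^{3m}/b(z)=z+cz^{2m}+O(z^{2m+1})$ with
$c=\binom{3m}{2m-1}>0$. Since $m$ is even, $P$ has a root $z(t)$ with
\[
 z(t)=it^m-ct^{2m^2}+O(t^{2m^2+m}).
\]
Choose $t_0>0$ such that, on $[0,t_0]$, the number $-\re z(t)$ lies between
$ct^{2m^2}/2$ and $2ct^{2m^2}$, and the other roots have real part at most
$-1/2$.

Put $\omega=\delta^{-2m^2}$ and $f(t)=\tr e^{\omega M(t)}/(3m+1)$. Then
$|f|\le1$ on $[0,t_0]$, and $|f|\le e^{-c_1\omega}$ on $[t_0/2,t_0]$. For small
$\delta$, we also have $|f|\ge c_2$ on $[0,4\delta t_0]$. Here $c_1,c_2>0$
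depend only on $m$. One of $\re f$ and $\im f$ has modulus at least $c_2/2$ on a
$2\delta$-fraction of $[0,t_0]$, and it is a real M-layer of size $6m+2$. Any
valid exponent thus satisfies $c_2/2\le2e^{-c_1\omega\theta}$, which is the
claim.

(2) Let $M(t)$ be upper bidiagonal of size $m$, with diagonal entries
$\lambda_j=i(jt-j^2)$ and superdiagonal entries $1$. For $j\le k$,
\[
 \exp(M)_{jk}=\sum_{l=j}^ke^{\lambda_l}
 \prod_{j\le l'\le k,\ l'\ne l}(\lambda_l-\lambda_{l'})^{-1}.
\]
We claim that these $m(m+1)/2$ functions are linearly independent. The
$e^{\lambda_l}$ are independent over the rational functions. In a nontrivial
combination, choose an entry $(j,k)$ that is present and has maximal $k-j$. If
$k=j$, the combination is clearly nonzero. Otherwise, the coefficient of
$e^{\lambda_j}$ has a pole at $t=j+k$, since no other entry that is present
involves both $\lambda_j$ and $\lambda_k$.

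Some nonzero combination therefore vanishes at $t=0$ to order at least
$N=m(m+1)/2-1$. Its real or imaginary part is a nonzero real M-layer of size
$2m$ and spectral width $0$. It is $O(\delta^N)$ on $[0,\delta]$, and is bounded
away from zero on a fixed subinterval of $[0,1]$. Hence
$\Gamma\ge c_n\delta^{-N}$.
\end{proof}

\end{document}
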